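# A Two-Lap Barrier for FastSLAM 2.0 on Linear-Gaussian Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

In [13], Montemerlo et al. introduced FastSLAM 2.0 and stated that one particle suffices for convergence in expectation in linear SLAM, even on a large loop. This paper shows how little accuracy can be gained by adding particles or laps. We consider a linear-Gaussian loop of $N$ landmarks with known data association, arbitrary fixed isotropic noise levels, and multinomial resampling at every step. For some $\gamma>0$, with up to $\exp(N^\gamma)$ particles and up to $\exp(N^{1/5})$ laps, the mean squared map error is at least $1-o(1)$ times that of the Kalman filter after only two laps. We also prove that, for any fixed number of laps, $e^{\Omega(N)}$ particles are needed to improve on one lap of dead reckoning in the relative positions of landmarks a large constant number of steps apart. The proofs show that the map of a surviving particle hardly moves after the first lap, and that the second lap eliminates all but essentially one of these maps.

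## 1 Introduction

In simultaneous localization and mapping (SLAM), a vehicle builds a map of landmarks while using that map to track its own pose. Odometry errors accumulate along the route, so the first map of a long loop is distorted. Driving the loop again supplies the information needed to remove the distortion.

In linear-Gaussian problems, the Kalman filter approach [14; 4] makes full use of this information. On a loop of $N$ landmarks, its mean squared error after $T$ laps is of order $N/T$. Each update, however, takes time quadratic in $N$.

FastSLAM [12] avoids this cost by sampling $M$ vehicle paths and attaching a factored map to each. FastSLAM 2.0 [13] improves the sampling by using the current measurement. Its authors note the suspicion that the original algorithm needs exponentially many particles. For the new algorithm they give a convergence theorem with $M=1$. That theorem concerns the mean of the error and provides no rate. It leaves open how many particles and laps are needed for an accurate map.

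One line of research suggests that the answer is unfavorable. Bailey, Nieto and Nebot [1], the closest work to ours, found in simulations that FastSLAM loses its diversity of paths and becomes overconfident. Statisticians have described the same degeneracy in filters that carry sufficient statistics for fixed parameters [3; 9]. Degeneracy alone does not imply a poor map, because each particle keeps correcting its own landmarks.

A second line of research proves lower bounds for particle filters. Importance weights collapse under a high-dimensional observation [2], even with the optimal proposal [15]. Other bounds use specially constructed sequential problems [6]. In our setting, each observation has fixed dimension and the data come from the model. A third line studies particle genealogies [7; 10]. Under boundedness assumptions, it finds common ancestors on time scales of order $M$ or $M\log M$. These scales are far longer than a lap when $M$ is large.

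This paper proves a lower bound on the map error itself. On a linear-Gaussian loop, with multinomial resampling at every step, FastSLAM 2.0 is asymptotically no more accurate than a Kalman filter that is switched off after two laps. This holds for stretched-exponentially many particles and laps, and for every fixed ratio of sensor noise to motion noise. For a fixed number of laps and a local measure of error, we obtain a fully exponential bound on $M$. We know of no published lower bound of either kind for FastSLAM 2.0.

The proof has two parts. The first is a maximum principle for lineages that survive resampling. It shows that their maps remain close to the maps they built in the first lap. The second shows that the competition among first-lap maps is essentially over by the end of the second lap. From then on, the filter can neither move its map far nor choose a substantially different one.

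## 2 Linear SLAM on a Loop

We use the linear model of [13] in $\mathbb R^d$, with fixed controls $u_t$:

$$s_t=s_{t-1}+u_t+\delta_t,\qquad z_t=\theta_{n_t}-s_t+\varepsilon_t. \tag{1}$$

The *world noises* $\delta_t\sim\mathcal N(0,PI)$ and $\varepsilon_t\sim\mathcal N(0,RI)$ are independent, and $P,R>0$. The vehicle observes landmarks $1,\dots,N$ in order, and does so for $T\ge2$ laps. The initial pose $s_0$, the *anchor* $\theta_N$, and the associations $n_t$ are known.

Throughout, $c$ and $C$ are positive constants that depend only on $d,P,R$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, and $\|\cdot\|$ for the Euclidean norm of a sequence. The error of an estimate $\hat\mu$ of $\Theta=(\theta_1,\dots,\theta_N)$ is

$$\mathrm{MSE}=\tfrac1N\,E\|\hat\mu-\Theta\|^2 .$$

Our benchmark is the Kalman filter with a flat prior on the unknown landmarks. Its posterior precision is the grounded Laplacian of an electrical network, with a resistor $P$ for each motion and a resistor $R$ for each observation. Posterior variances are therefore effective resistances to ground; see [5] for the network principles used next.

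After $k$ laps, shorting the observation resistors shows that each coordinate of $\theta_i$ has variance at least $Pi(N-i)/(kN)$. Routing the same flow through the original network adds at most $2R/k$. Averaging over $i$ gives

$$\mathrm{MSE}_{\rm KF}(k)=\frac dk\left(\frac{P(N^2-1)}{6N}+\vartheta R\right)\quad\text{for some }\vartheta\in[0,2]. \tag{2}$$

## 3 FastSLAM 2.0

We describe a particle by its pose error $\alpha_t=s_t^{[m]}-s_t$ and its landmark errors $\beta_i=\mu_i^{[m]}-\theta_i$. The anchor has $\beta_N=0$. Within a lap, steps are numbered $i=1,\dots,N$, and $\alpha_0$ is the pose error at the start of the lap.

Each step follows the order in [13]. Every particle samples a pose and updates the observed landmark. Then $M$ particles are drawn independently, with replacement, in proportion to their weights.

### 3.1 The First Lap

We use the standard initialization. When a landmark is new, the pose is sampled from the motion model. The landmark is placed at $s_t^{[m]}+z_t$ with covariance $RI$, and all weights are equal.

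Call the $M$ particles proposed at step $N-1$ the *leaves*. Leaf $a$ has map error

$$\beta_i^a=X_i^a+Y_i,\qquad Y_i=\varepsilon_i-\sum_{j\le i}\delta_j\qquad(i<N). \tag{3}$$

Here $Y$ is the error of dead reckoning, and $X^a$ is the accumulated sampling noise along the ancestry of $a$. Each $X^a$ is a random walk with $\mathcal N(0,PI)$ steps, independent of $Y$. Every later particle descends from one leaf.

### 3.2 Observing A Mapped Landmark

In lap $k\ge2$, a landmark other than the anchor has covariance $RI/(k-1)$ before it is observed. Put $Q_i=Rk/(k-1)$ for $i<N$ and $Q_N=R$. Define

$$\kappa_i=\frac{P}{P+Q_i},\qquad \rho_i=1-\kappa_i .$$

Then $c\le\rho_i\le\bar\rho$, where $\bar\rho=2R/(P+2R)<1$. The innovation, sampled pose, and weight of [13] become

$$\nu_i=\alpha_{i-1}-\delta_i+\varepsilon_i-\beta_i, \tag{4}$$

$$\alpha_i=\alpha_{i-1}-\delta_i-\kappa_i\nu_i+\xi_i,\qquad \xi_i\sim\mathcal N(0,P\rho_iI), \tag{5}$$

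$$w_i=\exp\!\big(-\kappa_i|\nu_i|^2/(2P)\big). \tag{6}$$

These equations also govern the anchor observation in the first lap. For $i<N$, the landmark update is one of

$$\beta_i\leftarrow\beta_i+\frac{\alpha_i+\varepsilon_i-\beta_i}{k},\qquad\qquad \beta_i\leftarrow\beta_i+\frac{\nu_i}{k}. \tag{7}$$

The first uses the sampled pose, as in equation (7) of [13]. The second uses the predicted pose, as in its equation (17). Our results hold for both.

The output $\hat\mu$ may be any convex combination of the maps present after the last resampling. The coefficients may even depend on the true map. This includes the particle average and the best particle in hindsight.

## 4 Lower Bounds

All results concern the model of Section 2 and the algorithm of Section 3. Their proofs are in the appendix. Our main result is the following.

**Theorem 1.** *For every $d\ge1$ and $P,R>0$ there is a $\gamma>0$ such that, as $N\to\infty$,*

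$$\mathrm{MSE}\ \ge\ (1-o(1))\,\mathrm{MSE}_{\rm KF}(2)\ =\ (1-o(1))\,\frac{dPN}{12},$$

*uniformly over $1\le M\le\exp(N^\gamma)$, $2\le T\le\exp(N^{1/5})$, and all outputs $\hat\mu$.*

By (2), the error is at least $(1-o(1))T/2$ times that of the Kalman filter on the same data. In particular, polynomially many particles and laps cannot reduce the error below the order of one lap of dead reckoning.

The first ingredient holds without any restriction on $M$ or $T$. Let $\Phi$ be the largest distance $\|\beta-\beta^a\|$ between the map of a final particle and the map of its leaf. Put

$$\tau=2+\log T,\qquad \Lambda=\tau^2\log\tau .$$

**Theorem 2.** *For all $N\ge2$, $M\ge1$ and $T\ge2$,*

$$E\,\Phi^2\le C\Lambda^2\,(N+\log M+\log T).$$

Thus, for $M,T\le e^N$, landmarks move by $O(\Lambda)$ in root mean square, while their initial errors are of order $\sqrt N$. Note that $\log M$ is added to $N$ rather than multiplied by it, although the filter selects among $M$ samples at every step.

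Theorem 2 also yields an exponential bound for relative error, in the spirit of the metric of [11]. Let $\mathrm{Rel}_\ell$ be the root mean square error of $\hat\mu_{i+\ell}-\hat\mu_i$, averaged over the noise and over $1\le i\le N-1-\ell$. One lap of dead reckoning achieves $\sqrt{d(P\ell+2R)}$. Averaging over laps divides this by $\sqrt T$, and the Kalman filter does at least as well.

**Theorem 3.** *For all $M\ge1$, $T\ge2$ and $1\le\ell\le N/2-1$,*

$$\mathrm{Rel}_\ell\ \ge\ \sqrt{d(P\ell+2R)}-2\ell\sqrt{\frac{P\log M}{N}}-C\Lambda\sqrt{1+\frac{\log(MT)}N}.$$

Take $\ell$ to be a large constant times $\Lambda^2$, and suppose $\Lambda^2\le cN$. Improving on one lap of dead reckoning by even one percent then requires $M\ge\exp(cN/\Lambda^2)$. This is $e^{\Omega(N)}$ for fixed $T$, and $\exp(N/\mathrm{polylog}\,N)$ for polynomial $T$.

## 5 Discussion

These results limit how far the single-particle guarantee of [13] can be strengthened. They are finite-horizon statements about the size of the error, so they do not conflict with convergence in expectation. They show that the suspected exponential demand for particles does arise when the goal is an accurate map. It arises with the improved proposal, with no linearization error, and with no ambiguity in data association.

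Several questions remain. The exponent $\gamma$ depends on $d,P,R$, and we have not optimized it. We do not know whether it can approach one, or whether two laps can be replaced by one in Theorem 1. The proofs use multinomial resampling at every step. They do not cover systematic or adaptive resampling, or algorithms that revise past poses.

## Appendix

### A.1 The Noise Along A Surviving Lineage

We first bound the bias that resampling can put on the sampling noise. Fix a lap $k\ge2$. Condition on the world noises and on the particles at the start of the lap. A starting particle and a sequence $\xi=(\xi_1,\dots,\xi_N)$ then determine $\alpha$ and $\nu$ through (4) and (5).

Let $e$ be one of the $2d$ signed coordinate vectors, and define

$$v_i=\alpha_i-\alpha_{i-1}+\delta_i=\xi_i-\kappa_i\nu_i,\qquad \pi_{i,s}=\rho_{i+1}\cdots\rho_s,$$

$$V_{i,r}=\sum_{s=i+1}^r\pi_{i,s-1}\,e\cdot v_s,\qquad g_i=\Big(\frac{e\cdot\xi_i}{\rho_i}-\max_{i\le r\le N}V_{i,r}\Big)^+ .$$

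Here $\pi_{i,i}=1$ and $V_{i,i}=0$. The number $g_i$ measures the part of the noise at step $i$ that is not matched by later motion in the same direction. Put $H=N+\|\xi\|^2+\|\nu\|^2$.

**Lemma 1.** *Let $0<\eta\le1/2$ and $x\ge0$. With probability at least $1-e^{-x}$, the lineage of every particle present at the end of the lap satisfies, for every direction,*

$$\|g\|\le C\eta\sqrt H+C\log(1/\eta)\sqrt{N+\log M+x}.$$

**Proof.** *Rounding.* The *word* of a lineage is its noise sequence rounded to $\eta\mathbb Z^d$. By (5), $\alpha_i$ equals $\rho_i\alpha_{i-1}+\xi_i$ plus terms that do not depend on $\xi$. Changing each $\xi_i$ by $O(\eta)$ therefore changes each $\alpha_i,\nu_i,v_i,g_i$ by $O(\eta)$. So it suffices to prove the bound with $\xi$ replaced by its word.

Fix a starting particle, a word $q$, and a direction $e$. Evaluate $\nu,v,g,H$ at $q$, and put $q_s=0$ for $s>N$. Let $L$ be the least integer with $\bar\rho^{L-1}\le\eta$, and set

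$$g_i'=(g_i-\eta|q_{i+L}|)^+ .$$

*A rival word.* Suppose $g_i'>0$. Let $j$ be the first index in $(i,i+L]$ with $e\cdot q_j<0$, or $j=i+L$ if there is none. For $h>0$, subtract $he$ from $q_i$. If $j\le N$, also add $h\pi_{i,j}e$ to $q_j$. This subtracts $h\pi_{i,s-1}e$ from $\nu_s$ for $i<s\le j$, and has no effect after step $j$.

Each step $s$ has two *stages*. The proposal has cost $|q_s|^2/(2P\rho_s)$, and the subsequent resampling has cost $\kappa_s|\nu_s|^2/(2P)$. To first order in $h$, the change saves the following amounts, in units of $h/P$:

- $e\cdot q_i/\rho_i$ at proposal $i$;
- $\pi_{i,s-1}\,e\cdot(q_s-v_s)$ at resampling $s$, for $i<s\le j$;
- $-\pi_{i,j-1}\,e\cdot q_j$ at proposal $j$.

The second-order terms total at most $Ch^2$. By the choice of $j$, we have $e\cdot q_s\ge0$ for $i<s<j$, and $\pi_{i,j-1}e\cdot q_j\le\eta|q_{i+L}|$. After resampling $j$, the two terms containing $q_j$ cancel. Hence the cumulative saving, *at every stage from proposal $i$ on*, is at least

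$$hg_i'/P-Ch^2. \tag{8}$$

Take $h=\eta\lfloor c_0g'_i/\eta\rfloor$ for a small constant $c_0$, and call $i$ *active* if $h>0$. For active $i$, (8) is at least $c(g_i')^2$. For inactive $i$, we have $g_i'\le C\eta$. Rounding the correction at $j$ to the lattice gives the *rival* word on the block $I=[i,i+L]\cap[1,N]$.

*Competition with the rivals.* Restrict $i$ to one residue class modulo $L+1$, so that the blocks are disjoint. Call a particle *eligible* if it descends from the chosen starting particle and its word so far follows $q$ outside the active blocks, and follows either $q$ or the rival on each active block. Let $p_s$ be the fraction of eligible particles after step $s$ that have followed $q$ throughout. Fractions of empty sets are zero, and $p_0=1$.

Completed blocks affect an eligible particle only through rounding. Its innovation is thus within $O(\eta)$ of the value computed above for its current choice of word. Similarly, the log-probability of the cell at $q_s$ is minus the proposal cost, up to a common constant and an error $O(\eta(1+|q_s|))$. For a set $I$ of steps, put

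$$\mathcal E_I=C\sum_{s\in I}(1+\eta|q_s|+\eta|\nu_s|).$$

Within an active block $I$, let class 1 consist of the eligible particles following $q$ on this block, and class 2 of those following the rival. Let $n_1,n_2$ be the class sizes. At the end of the block, $p=f_1f_2$, where $f_1$ is the fraction of class 1 that has always followed $q$, and $f_2=n_1/(n_1+n_2)$. In (9) and (10), expectations are conditional on the start of the block.

The law of $\xi_s$ is the same for all particles. A proposal therefore retains each candidate for class 1 independently with the same probability, which does not increase the expected fraction $f_1$. Resampling multiplies that expectation by at most the ratio of the largest to the smallest weight in the class. Hence

$$Ef_1\le\exp(\mathcal E_I)\,p_{i-1}. \tag{9}$$

The same argument bounds the growth of $p_s$ outside active blocks.

To bound $f_2$, let $O_t=n_1/(1+n_2)$ after stage $t$ of the block. At a proposal, let $\lambda_t$ be the ratio of the two cell probabilities. At a resampling, let $\lambda_t$ be twice the largest possible ratio of a class 1 weight to a class 2 weight. We use the elementary bound

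$$E\frac1{1+\mathrm{Bin}(n,b)}\le\frac1{(n+1)b}.$$

It implies $E[n_1/(1+n_2)]\le b_1/b_2$ for two cells of a multinomial distribution with probabilities $b_1,b_2$. Thus $EO_1\le\lambda_1$.

At later proposals the two classes are thinned independently, and the same bound gives $E[O_t\mid\text{past}]\le\lambda_tO_{t-1}$. This inequality also holds at a resampling when $O_{t-1}<1$. Indeed, in that case either $n_1=0$, or $n_2\ge1$ and $n_1/n_2\le2O_{t-1}$. Consequently,

$$E\big[O_t\,\mathbf 1\{O_1,\dots,O_{t-1}<1\}\big]\le\lambda_1\cdots\lambda_t .$$

The fraction $f_2$ is at most 1 and at most the final $O_t$. So it is at most the sum over $t$ of the variables in this expectation. By (8),

$$Ef_2\le\sum_t\lambda_1\cdots\lambda_t\le\exp\big(\mathcal E_I-c(g_i')^2\big). \tag{10}$$

Here $\mathcal E_I$ absorbs the factors of two and the number of stages. The rival's additional rounding errors total $O(\eta h)$ and are absorbed by adjusting $c$ and $C$.

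Now use $E\sqrt{f_1f_2}\le\sqrt{Ef_1\,Ef_2}$ and iterate over the lap. If the word $q$ survives from the chosen starting particle, then $p_N\ge1/M$. Choosing the best residue class gives

$$\Pr(q\text{ survives})\le\sqrt M\,E\sqrt{p_N}\le\sqrt M\exp\Big(CN+C\eta\sqrt{NH}-\frac{c\|g'\|^2}{L+1}\Big).$$

*Union bound.* The last inequality holds for every direction, so we may use the worst one for each word. There are $M$ starting particles, and

$$\sum_q\exp(-\eta\|q\|_1)\le(3/\eta^2)^{dN},\qquad \|q\|_1\le\sqrt{dNH}.$$

Since $L$ is of order $\log(1/\eta)$, with probability at least $1-e^{-x}$ every surviving word satisfies

$$\|g'\|^2\le CL\big(\eta\sqrt{NH}+NL+\log M+x\big)\le C\eta^2H+CL^2(N+\log M+x).$$

Finally, $\|g\|\le\|g'\|+\eta\sqrt H$. *qed.*

### A.2 The Maps Barely Move

The next lemma is a deterministic maximum principle, proved by the usual weighted-maximum argument. Write $\nabla\psi_i=\psi_i-\psi_{i-1}$, with $\psi_0=\psi_N$.

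**Lemma 2.** *Suppose that $e\cdot\beta_i\le\psi_i$ for all $i$ at the start of a lap $k\ge2$. Along a lineage, put*

$$x_i=e\cdot\alpha_i-\psi_i,\qquad b_i=g_i+|\delta_i|+|\varepsilon_i|+|\nabla\psi_i| .$$

*There is an $\omega<1$, depending only on $P$ and $R$, such that*

$$x_p^+\le\omega^px_0^++C\max_{1\le s\le N}\omega^{|s-p|}b_s\qquad(0\le p\le N).$$

**Proof.** By (4) and (5),

$$x_i\le\rho_ix_{i-1}+e\cdot\xi_i+|\delta_i|+|\varepsilon_i|+|\nabla\psi_i|.$$

By the definition of $g_i$, we have $e\cdot\xi_i\le\rho_i(g_i+V_{i,r})$ for some $r\ge i$. Also $e\cdot v_s\le x_s-x_{s-1}+b_s$. Summation by parts gives

$$\sum_{s=i+1}^r\pi_{i,s-1}(x_s-x_{s-1})=\bar x_i-x_i,$$

where $\bar x_i$ is a convex combination of $x_i,\dots,x_r$. Its weight on $x_s$ is at most $\bar\rho^{s-i-1}$ for $s>i$. Combining these facts,

$$x_i^+\le\frac{\bar\rho}{1+\bar\rho}\big(x_{i-1}^++\bar x_i^+\big)+b_i+\sum_{s>i}\bar\rho^{s-i-1}b_s. \tag{11}$$

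Choose $\omega\in(\bar\rho,1)$ so close to 1 that

$$\zeta=\frac{\bar\rho}{1+\bar\rho}\Big(\omega^{-1}+1+\sum_{t\ge1}\bar\rho^{t-1}(\omega^{-t}-1)\Big)<1 .$$

Let $m=\max_{0\le i\le N}\omega^{|i-p|}x_i^+$, so that $x_p^+\le m$. If the maximum is attained at $i=0$, the claim holds. Otherwise (11) gives $m\le\zeta m+C\max_s\omega^{|s-p|}b_s$. *qed.*

**Proof of Theorem 2.** Put $\eta=c_1/\tau^2$, with a small constant $c_1$ chosen below. Let $\chi_k$ be the least $x\ge0$ for which the bound of Lemma 1 holds in lap $k$. Then $E\max_k\chi_k\le1+\log T$. Define

$$A=\sqrt{N+\log M+\max_k\chi_k}+\max_{\text{laps}}\big(\|\delta\|+\|\varepsilon\|\big)+\max\big(|\alpha_N|+\|\nabla\beta\|\big),$$

where the last maximum is over the particles at the end of lap 1. We claim that

$$EA^2\le C(N+\log M+\log T). \tag{12}$$

The maximum of $n$ chi-squared variables with $O(N)$ degrees of freedom has mean $O(N+\log n)$. This handles the world noises, the increments $\nabla\beta_i$ for $i<N$, and the sampling noise at the first anchor step.

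By (3)–(5), it remains to bound the innovation $\nu_N$ of the survivors of that step. Particle $m$ has offspring with probability at most $Mw^{[m]}/w^{[1]}$. So, with probability at least $1-e^{-x}$, all survivors satisfy

$$|\nu_N|^2\le|\nu_N^{[1]}|^2+C(\log M+x).$$

Since $E|\nu_N^{[1]}|^2\le CN$, this proves (12).

Now fix a final particle and follow its lineage, with leaf $a$. For each direction $e$ we construct barriers $\psi\ge e\cdot\beta$, one for each lap. Start lap 2 with $\psi=e\cdot\beta^a$. After lap $k$, put

$$f_i=x_i^++x_{i-1}^++b_i,\qquad \tilde f_i=\Big(\sum_j\exp\big(-\mathrm{dist}(i,j)/W\big)f_j^2\Big)^{1/2},$$

and replace $\psi$ by $\psi+\tilde f/k$. Here distance is cyclic and $W\ge1$. Since $\tilde f\ge f$, either update in (7) preserves $e\cdot\beta\le\psi$. Adjacent entries of $\tilde f$ differ by a factor of at most $\exp(1/(2W))$, so

$$\|\tilde f\|\le C\sqrt W\,\|f\|,\qquad\|\nabla\tilde f\|\le C\|f\|/\sqrt W .$$

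Let $B$ be the maximum of $\|b\|$ over all laps $k\ge2$ and all directions. Barriers only increase, so $x_0^+$ is at most the value of $x_N^+$ in the preceding lap. Lemma 2 gives $x_N^+\le\omega x_0^++CB$. Thus $x_0^+\le A+CB$ in every lap. Summing the squares in Lemma 2 yields $\|f\|\le C(A+B)$.

Since $\sum_{k\le T}1/k\le\tau$, taking $W$ to be a large constant times $\tau^2$ ensures, at all times,

$$\|\nabla\psi\|\le A+\tfrac14(A+B),\qquad\|\psi-e\cdot\beta^a\|\le C\tau^2(A+B). \tag{13}$$

Using all $2d$ directions, we obtain in every lap, and for the final map,

$$\|\beta-\beta^a\|+\|(\alpha_i-\beta_i^a)_{i=0}^N\|\le C\tau^2(A+B), \tag{14}$$

where $\beta^a_0=0$. Together with (4), (5) and $\|\nabla\beta^a\|\le A$, this gives $\sqrt H\le C\tau^2(A+B)$. The constant does not depend on $c_1$. Lemma 1 and (13) now imply

$$B\le C\eta\tau^2(A+B)+C\log(1/\eta)A+\tfrac14(A+B).$$

For $c_1$ small, it follows that $B\le CA\log\tau$. By (14), $\Phi\le C\Lambda A$, and (12) completes the proof. *qed.*

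**Proof of Theorem 3.** Let $(\nabla_\ell\beta)_i=\beta_{i+\ell}-\beta_i$ for $1\le i\le n$, where $n=N-1-\ell\ge N/2$. Put $Z=\nabla_\ell Y$, so that $E\|Z\|^2=nd(P\ell+2R)$.

Summation over windows of length $\ell$ has operator norm at most $\ell$. Given $Y$, each $\langle Z,\nabla_\ell X^a\rangle$ is therefore a centered Gaussian variable with variance at most $P\ell^2\|Z\|^2$. The expected minimum over the $M$ leaves is at least $-\ell\|Z\|\sqrt{2P\log M}$. Since $\hat\mu$ is a convex combination, (3) gives

$$E\langle Z,\nabla_\ell(\hat\mu-\Theta)\rangle\ge E\|Z\|^2-\ell\sqrt{2P\log M}\,E\|Z\|-2E\big[\|Z\|\Phi\big].$$

Apply the Cauchy–Schwarz inequality, divide by $\sqrt{nE\|Z\|^2}$, and use Theorem 2. *qed.*

### A.3 The Second Lap Selects One Map

Put $K=\lceil N^\gamma\rceil$, $J=K^3$, and $D=2\lceil N^{3/4}\rceil$, and assume $\log M\le K$. The constants below do not depend on $\gamma$, and $N$ is sufficiently large given $\gamma$.

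A *node* at level $i<N$ is a particle proposed at step $i$ of lap 1 that is a leaf or an ancestor of a leaf. It *branches* if at least two of its children are nodes. Weights are equal before step $N$. Parents are therefore chosen uniformly and independently, and the genealogy is independent of the sampling noise.

**Lemma 3.** *If $\gamma>0$ is small enough, then with probability $1-O(1/K)$ all leaves with descendants at the end of lap 2 have the same ancestor at level $N-D$.*

We show that two large families cannot coexist for long, and that a family which becomes small risks extinction. The second idea is familiar from population dynamics [8].

**Proof.** *Usable blocks.* Divide the levels from $N-D$ to $N-D/2$ into consecutive blocks of $J+K+1$ steps, discarding the remainder. Fix two leaves $a,b$ with different ancestors at level $N-D$. Call a block *usable* if:

1. the world noises of lap 1 and the sensor noises of lap 2 are at most $C\sqrt{\log K}$ at all its levels;
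2. neither ancestry branches in the block before its last level;
3. the net changes of $X^a$ and $X^b$ over the block are at most $J$ in norm.

For $C$ large, a block fails condition 1 with probability at most $1/K$. So at least three quarters of the blocks satisfy it, except with probability $4/K$. By Gaussian tails, condition 3 holds for all blocks and leaves except with probability $CMN\exp(-cJ)$.

For condition 2, suppose a level has $k$ nodes. The expected number of their parents is

$$M\big(1-(1-1/M)^k\big)\le k-\frac{k(k-1)}{3M}.$$

Let $f_t$ be the expectation of $(k-1)/M$ at $t$ levels before the leaves. Jensen's inequality gives $f_{t+1}\le f_t-f_t^2/3$, and so $f_t\le3/(t+3)$. With probability at least $1-6/K$, level $N-D/2$ therefore has $(k-1)/M\le K/D$.

On that event, trace a given leaf further backward. Each ancestor branches with conditional probability at most $K/D$. The number $Z$ of branchings in the window satisfies $E\exp(Z)\le\exp(K)$. Hence $Z\le3K$ for all leaves, except with probability $\exp(-K)$.

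Thus, with probability $1-O(1/K)$, every such pair has at least $D/(8K^3)$ usable blocks.

*The filtration.* Condition on the genealogy, the world noises of lap 1, and the sensor noises of lap 2. Condition also on the values of $X$ at all nodes, except those on the two ancestries in the interiors of usable blocks. The omitted values form independent Gaussian bridges. The first anchor step depends on $X$ only through its values at the leaves, so we may condition on that step as well.

At step $i$ of lap 2, reveal any omitted values at level $i$, the noise $\delta_i$, and the filter's random choices. Call the resulting filtration $\mathcal F_i$.

Fix a usable block and renumber its levels $-K,\dots,J+1$. *Family $a$* consists of all particles descended from the ancestor of $a$ at level $-K$. Define family $b$ likewise, and let $m_i^a,m_i^b$ be the family sizes after step $i$. By condition 2, each family shares one first-lap map on the block, and no other particle uses its bridge.

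For a particle in family $a$, put $y_i=\alpha_i-\beta_i^a+\varepsilon_i$. In the block $Q=2R$, $\rho$, and $\kappa$ are constant, and (4) and (5) become

$$\nu_i=y_{i-1}-\Delta_i^a,\qquad y_i=\rho\nu_i+\xi_i,\qquad \Delta_i^a=\nabla\beta_i^a+\delta_i-\varepsilon_i+\varepsilon_{i-1}. \tag{15}$$

Suppose that both families are nonempty at the start of the block, and that all their members have $|y_{-K}|\le N^2$. We will prove

$$\Pr(\text{one of the two families dies in the block}\mid\mathcal F_{-K})\ge K^{-C}. \tag{16}$$

Until (16) is proved, all probabilities are conditional on $\mathcal F_{-K}$. The *environment* consists of the two bridges and the lap 2 motion noises in the block. Call it *mild* if all $|\Delta_i^a|$ and $|\Delta_i^b|$ are at most $u=C_1\sqrt{\log K}$. By conditions 1 and 3, this has probability $1-o(1)$ when $C_1$ is large.

*Each family stays concentrated.* Fix a mild environment. For a small constant $\lambda>0$, let $U_i$ be the average of $\exp(\lambda|y_i|^2)$ over a family, or zero if it is empty.

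The function $E_\xi\exp(\lambda|\rho\nu+\xi|^2)$ increases with $|\nu|$, whereas the weight (6) decreases. Its weighted average over the family is therefore at most its unweighted average. Moreover,

$$|\rho(y-\Delta)+\xi|^2\le\rho|y|^2+C(|\Delta|^2+|\xi|^2).$$

Jensen's inequality gives $EU_i\le K^C(EU_{i-1})^\rho$. Since $\rho^{K-1}N^4\le1$, we get $EU_i\le K^C$ for $-1\le i\le J$.

Call time $i$ *regular* if both families are nonempty and have $U_i\le K^{C_2}$. For $C_2$ large, Markov's inequality shows that, with probability $1-o(1)$, either a family dies or all times $-1,\dots,J$ are regular. At a regular time, at least half of each family has $|y_i|^2\le C\log K$. Call these particles *central*.

*The families cannot both stay large.* Continue to fix a mild environment. For either family, let

$$\varphi_i(y)=E[w_{i+1}\cdots w_J\mid y_i=y]$$

under the dynamics (15) without resampling. In particular, $\varphi_J=1$. The weight times the proposal density at step $s$ is a constant times

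$$\exp\Big(-\frac{|y_s-y_{s-1}+\Delta_s|^2}{2P}-\frac{|y_s|^2}{2Q}\Big).$$

Integrating over $y_{i+1},\dots,y_J$ gives

$$\varphi_i(y)=\text{const}_i\cdot\exp\big(-\tfrac12\tilde\Delta^{\top}\Sigma^{-1}\tilde\Delta\big),\qquad\tilde\Delta=(\Delta_{i+1}-y,\Delta_{i+2},\dots,\Delta_J). \tag{17}$$

The constant is the same for both families. The matrix $\Sigma$ acts on each spatial coordinate. It is tridiagonal, with diagonal $(P+Q,P+2Q,\dots,P+2Q)$ and off-diagonal entries $-Q$.

The spectrum of $\Sigma$ lies in $[P,P+4Q]$. By diagonal dominance, the absolute row sums of $\Sigma^{-1}$ are at most $1/P$. So for $i<J$, $\log\varphi_i$ is a concave quadratic with curvature of constant order and linear coefficient of norm at most $u/P$. Consequently,

$$\varphi_i(y)\ge K^{-C}\sup\varphi_i\qquad\text{whenever }|y|^2=O(\log K). \tag{18}$$

Let $\Gamma_i$ be the sum of $\varphi_i(y_i)$ over the family. Let $\bar w_i\le1$ be the mean weight of the entire population at step $i$. Given the environment, $\bar w_i$ is determined before the step, and

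$$E[\Gamma_i\mid\text{past}]=\frac{\Gamma_{i-1}}{\bar w_i},\qquad \mathrm{Var}(\Gamma_i\mid\text{past})\le\frac{2\,\Gamma_{i-1}\sup\varphi_i}{\bar w_i^2}.$$

For the variance, the proposal and the resampling each produce a sum of independent nonnegative terms. Bound the variance of each term by its maximum times its mean.

If time $i-1$ is regular, each central particle contributes $w_iE\varphi_i(\rho\nu_i+\xi_i)\ge K^{-C}\sup\varphi_i$ to $\Gamma_{i-1}$. The relative variance of $\Gamma_i$ is then at most $K^C/m_{i-1}$.

Set $m_*=K^{C_3}$ with $C_3$ large. By Chebyshev's inequality, with probability $1-o(1)$,

$$|\bar w_i\Gamma_i/\Gamma_{i-1}-1|\le1/J$$

for both families, at every step $1\le i\le J$ that starts from a regular time with both sizes at least $m_*$.

Suppose all times $0,\dots,J$ are of this kind. The factors $\bar w_i$ cancel between the families, so $\log(\Gamma^a/\Gamma^b)$ changes by $O(1)$ between times $0$ and $J$. At time $J$, it equals $\log(m_J^a/m_J^b)\in[-K,K]$. At time 0, (18) gives $K^{-C}\le\Gamma_0/\varphi_0(0)\le MK^C$. Therefore

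$$\big|\log\varphi_0^a(0)-\log\varphi_0^b(0)\big|\le CK. \tag{19}$$

Now let the environment be random again. By (17), the difference in (19) equals

$$-\tfrac12(\Delta^a-\Delta^b)^{\top}\Sigma^{-1}(\Delta^a+\Delta^b).$$

Given the bridges, it is an affine function of $\delta_1,\dots,\delta_J$. It is therefore Gaussian, with standard deviation at least $c\|\Delta^a-\Delta^b\|$.

The squared distance of $(\Delta_i^a-\Delta_i^b)_{i=1}^J$ from the constant sequences is $2P$ times a chi-squared variable with $d(J-1)$ degrees of freedom. It exceeds $PJ$ with probability $1-o(1)$. Hence (19) has probability at most $CK/\sqrt J+o(1)=o(1)$.

Let $S_i^a$ be the event that time $i-1$ is regular, $|\Delta_i^a|,|\Delta_i^b|\le u$, and $m_i^a<m_*$. Define $S_i^b$ likewise. We have shown that

$$\Pr(\text{a family dies})+\sum_{i=0}^J\big(\Pr(S_i^a)+\Pr(S_i^b)\big)\ge1-o(1). \tag{20}$$

*A family that can become small can also die.* Fix $0\le i\le J$ and condition on $\mathcal F_{i-1}$, with time $i-1$ regular. Let $W_a$ be the total weight of family $a$ at step $i$, and $W$ the total weight of all other particles. Then

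$$m_i^a\sim\mathrm{Bin}\big(M,\ W_a/(W_a+W)\big).$$

Reveal $\delta_i$ and the next value of bridge $b$ first. They determine $W$, and hence the event

$$G_i=\{Mm_{i-1}^a/W\le K^{C_4}\}.$$

If $|\Delta_i^a|,|\Delta_i^b|\le u$, the central particles give $W_a\ge K^{-C}m_{i-1}^a$ and $W\ge K^{-C}$. If in addition $G_i$ fails, then both $MW_a/W$ and $M^2$ are at least $K^{C_4-C}$. For $C_4$ large, the mean of $m_i^a$ is then at least

$$\tfrac12\min(M,\ MW_a/W)\ge2m_* .$$

The Chernoff bound gives

$$\Pr(G_i\mid\mathcal F_{i-1})\ge\Pr(S_i^a\mid\mathcal F_{i-1})-\exp(-K). \tag{21}$$

Next reveal the value of bridge $a$. At least two steps of the bridge remain, so $\Delta_i^a$ is conditionally Gaussian with covariance at least $PI/2$. Whatever its mean, for each fixed $C_5$ we have $|\Delta_i^a|\ge C_5\sqrt{\log K}$ with probability at least $K^{-C}$.

In that case, split the family according to whether $|y_{i-1}|\ge|\Delta_i^a|/2$. Regularity gives

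$$\frac{W_a}{m_{i-1}^a}\le K^{C_2-\lambda C_5^2/4}+K^{-\kappa C_5^2/(8P)}\le\tfrac12K^{-C_4}$$

for $C_5$ large. On $G_i$, the expected number of offspring is now at most $1/2$, so the family dies with probability at least $1/2$. With (21), this yields

$$\Pr(\text{family }a\text{ dies at step }i)\ge K^{-C}\big(\Pr(S_i^a)-\exp(-K)\big).$$

The same holds for $b$. Each family dies at most once, so summing over $i$ and using (20) proves (16).

*All pairs.* Except with probability $CMN\exp(-cK^2)$, every world noise and sampling noise in the first two laps has norm at most $K$. In that case all $|y_i|$ are at most $CNK\le N^2$, as (16) requires.

If both leaves have descendants after lap 2, their families survive every usable block. Apply (16) to these blocks in turn. The probability that both leaves survive and none of the exceptional events above occurs is at most

$$(1-K^{-C})^{D/(8K^3)}\le\exp(-3K),$$

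provided $\gamma(C+4)<3/4$. There are at most $\exp(2K)$ pairs, so a union bound proves the lemma. *qed.*

**Proof of Theorem 1.** Take $\gamma<1/4$ as in Lemma 3, and let $G$ be the event in that lemma. Let $a^*$ be the leaf of the first particle at the end of lap 2. Both $G$ and the map of $a^*$ are functions of the first two laps of data and the filter's internal randomness.

The joint law of the errors and the genealogy does not depend on $\Theta$. We may therefore give the unknown landmarks a Gaussian prior and let its variance tend to infinity. Conditional on two laps of data, every estimate has expected squared error at least the trace of the posterior covariance. That trace is not random, so

$$E\big[\|\beta^{a^*}\|^2\,\mathbf 1_G\big]\ge\Pr(G)\,N\,\mathrm{MSE}_{\rm KF}(2). \tag{22}$$

On $G$, the leaf of each final particle has the same map as $a^*$ through level $N-D$. Every convex combination of final maps thus satisfies

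$$\|\hat\mu-\Theta-\beta^{a^*}\|\le\Phi+2\Psi,\qquad\Psi^2=\max_a\sum_{N-D<i<N}|X_i^a-X_{N-D}^a|^2 .$$

The Gaussian maximal inequality gives $E\Psi^2\le CD^2K=o(N^2)$. Since $\log T\le N^{1/5}$, Theorem 2 gives $E\Phi^2\le CN^{9/5}\log^2N=o(N^2)$. By (22) and the triangle inequality in $L^2$,

$$\sqrt{\mathrm{MSE}}\ge\sqrt{\Pr(G)\,\mathrm{MSE}_{\rm KF}(2)}-o(\sqrt N).$$

Lemma 3 and (2) complete the proof. *qed.*
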